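\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FT}{\mathcal{F}_{\mathcal{T}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Proj}{\mathrm{Proj}_x}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\begin{frontmatter}
\title{Exact Projection, Facets and Separation for the Angular Constrained Minimum Spanning Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given $n$ points in the plane and an angle $\alpha$, the Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) asks for a shortest spanning tree whose edges at each point fit in a sector of angle $\alpha$. Cunha proved that the projection of the extended formulation $\F_{xy}^*$ is contained in the formulation $\F_x^+$ given by the Lifted Angular Constraints (LACs), and left open whether their linear programming bounds always agree. We prove that the projection equals $\F_x^+$, for every point set and every angle. An explicit subfamily, the primitive LACs, already suffices, and it is totally dual integral at each vertex. Once $n$ exceeds a constant that depends only on $\alpha$, every primitive LAC with at least two edges defines a facet of the projection. There can be exponentially many such facets. Nevertheless, they can be separated in $O(n\log^2 n)$ time per vertex, whereas LACs were previously separated by enumerating subsets. Finally, for $\pi/3\le\alpha<\pi/2$ and $n\ge10$, we show that the worst-case integrality gap of these formulations is exactly $n-1$.
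\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $V$ be a set of $n\ge3$ distinct points in the plane and let $G=(V,E)$ be the complete graph on $V$, with $m$ edges. The weight $w_e$ of an edge is its Euclidean length. For $\alpha\in(0,2\pi]$, an $\alpha$-spanning tree ($\alpha$-ST) is a spanning tree whose edges at each vertex $i$ lie in a closed sector with apex $i$ and angle $\alpha$. The Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) asks for an $\alpha$-ST of minimum weight $w^*$. It models wireless networks in which each station has one directional antenna and two stations communicate only if they face each other.

The problem is due to Aschner and Katz \cite{aschner}, who proved NP-hardness for $\alpha\in\{2\pi/3,\pi\}$ and gave approximation algorithms. An $\alpha$-ST always exists when $\alpha\ge\pi/3$ \cite{carmi}. Cunha and Lucena \cite{cunhalucena} proposed two integer programming (IP) formulations: $\F_x$, which has edge variables only, and $\F_{xy}$, which also has variables for the orientations of the antennas. We write $w(\F)$ for the Linear Programming Relaxation (LPR) bound of a formulation $\F$.

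Our starting point is the work of Cunha \cite{cunha}, who simplified $\F_{xy}$ to a formulation $\F_{xy}^*$ and strengthened $\F_x$ to a formulation $\F_x^+$ by means of Lifted Angular Constraints (LACs). The main theorem of \cite{cunha} is
\begin{equation}
\label{eq:old}
\Proj(\F_{xy}^*)\subseteq\F_x^+,\qquad\text{and hence}\qquad w(\F_x^+)\le w(\F_{xy}^*).
\end{equation}
The two bounds agreed on all 234 instances tested there, and the paper leaves open whether they always do. Its separation routine for LACs takes exponential time in the worst case.

\subsection{Our contribution}

We show that equality holds in \eqref{eq:old}, and we determine which LACs are needed.
\begin{enumerate}
\item For every instance, $\Proj(\F_{xy}^*)=\F_x^+$. This polytope is obtained from the spanning tree polytope by adding only the \emph{primitive} LACs, whose right-hand sides have a closed form (Theorem~\ref{thm:main}).
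\item At each vertex, the primitive LACs form a totally dual integral system: every projection cut with integer coefficients is dominated by a sum of them (Theorem~\ref{thm:local}).
\item For $n$ large in terms of $\alpha$, and on every point set, each primitive LAC with at least two edges defines its own facet of the projection. There can be $3^{(1/3-o(1))n}$ of them (Theorem~\ref{thm:facets}).
\item A violated primitive LAC can be found in $O(n\log^2 n)$ time per vertex, and a most violated LAC by one minimum cost circulation (Theorem~\ref{thm:sep}).
\item For $\pi/3\le\alpha<\pi/2$ and $n\ge10$, the worst-case ratio of $w^*$ to the common LPR bound is exactly $n-1$. This remains true for $\F_x^{++}$, the strongest formulation in \cite{cunha} (Theorem~\ref{thm:gap}).
\end{enumerate}

Our tools come from the theory of circular-ones matrices. The reduction of such systems to network problems is due to Bartholdi, Orlin and Ratliff \cite{bor}; see also Karp and Orlin \cite{karporlin}. Eisenbrand et al.\ \cite{eisenbrand} derived valid inequalities from the cycles of such a network, and Bianchi et al.\ \cite{bianchi} related these cycles to circulant minors. Section~\ref{sec:digraph} adapts those ideas, with full proofs. Our coprimality condition is the one known from Trotter's work on webs and antiwebs \cite{trotter}.

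The closest earlier result we know of is Wagler's theorem \cite{wagler} that rank inequalities describe the stable set polytopes of complements of fuzzy circular interval graphs. For $\alpha<2\pi/3$, the angular constraint at a vertex is determined by pairs of edges. In that range the bare equality in \eqref{eq:old} can also be deduced from her theorem and Lemma~\ref{lem:proj} below. For $\alpha\ge2\pi/3$, pairs no longer determine the constraint. Our proof treats all angles at once and does not use \cite{wagler}.

Sections~\ref{sec:notation} and~\ref{sec:literature} fix the notation and recall the known formulations. Section~\ref{sec:projection} describes the projection, Section~\ref{sec:separation} gives the separation algorithms and Section~\ref{sec:gap} studies the LPR bounds. Section~\ref{sec:conclusions} concludes. Theorems~\ref{thm:main}--\ref{thm:facets} are proved in the appendices.

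\section{Notation}
\label{sec:notation}

Let $\delta(i)$ be the set of the $d:=n-1$ edges at $i\in V$, and let $E(U)$ be the set of edges with both ends in $U\subseteq V$. We write $\chi^S$ for the incidence vector of $S$, and $z(S)=\sum_{e\in S}z_e$.

For $e=\{i,j\}$ and $f=\{i,k\}$, let $\measuredangle_{jik}\in[0,2\pi)$ be the anti-clockwise angle from $e$ to $f$ round $i$. As in \cite{cunha}, $e$ \emph{covers} $f$ if $\measuredangle_{jik}\le\alpha$. Let $C_i(e)\subseteq\delta(i)$ be the set of edges covered by $e$; it contains $e$. Several edges at $i$ may have the same direction. The angle $2\pi$ gives the same sets $C_i(e)$ as any angle close enough to $2\pi$. We therefore assume $\alpha<2\pi$, and put
\[
\rho:=\frac{\alpha}{2\pi}\in(0,1),\qquad q:=\lceil 1/\rho\rceil.
\]

A set $A\subseteq\delta(i)$ is \emph{admissible} if it lies in a closed sector with apex $i$ and angle $\alpha$. Every $C_i(e)$ is admissible. Conversely, a nonempty admissible set $A$ satisfies $A\subseteq C_i(e)$ for some $e\in A$: rotate the sector anti-clockwise until its first ray meets $A$. Define
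\[
P_i:=\conv\{\chi^A: A\subseteq\delta(i)\text{ admissible}\}\subseteq\mathbb{R}^{\delta(i)}.
\]
Subsets of admissible sets are admissible. Hence $P_i$ is \emph{down-closed}: $0\le z'\le z\in P_i$ implies $z'\in P_i$. It contains the origin and the unit vectors, so it is full-dimensional.

For $c\in\mathbb{R}_+^{\delta(i)}$ and $S\subseteq\delta(i)$, let
\[
v(c):=\max\{c(A):A\text{ admissible}\},\qquad v(S):=v(\chi^S).
\]
For $S\ne\emptyset$ we have $v(S)=\max_{e\in S}|C_i(e)\cap S|$, which is the number $v^{(S,\alpha)}$ of \cite{cunha}. Since $q$ sectors of angle $\alpha$ cover the plane,
\begin{equation}
\label{eq:q}
|S|\le q\,v(S).
\end{equation}
Finally, $\I$ is the set of incidence vectors of those $M\subseteq E$ for which $M\cap\delta(i)$ is admissible at every $i\in V$.

\section{IP formulations from earlier work}
\label{sec:literature}

The convex hull $\FT$ of the spanning trees of $G$ is given by $x\ge0$, $x(E)=n-1$ and the subtour elimination constraints (SECs) $x(E(U))\le|U|-1$ for $2\le|U|\le n-1$ \cite{edmonds}. The SEC for $V\setminus\{i\}$ gives $x(\delta(i))\ge1$.

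\subsection{Formulations $\F_{xy}$ and $\F_{xy}^*$}

Formulation $\F_{xy}^*$ \cite{cunha} consists of the pairs $(x,y)$ with $x\in\FT$, $y\ge0$ and
\begin{align}
\sum_{e\in\delta(i)}y_{ie}&=1 && i\in V,\label{eq:assign}\\
x_f&\le\sum_{e\in\delta(i):\,f\in C_i(e)}y_{ie} && i\in V,\ f\in\delta(i).\label{eq:allow}
\end{align}
Here $y_{ie}=1$ means that the first ray of the antenna at $i$ runs along $e$. Formulation $\F_{xy}$ \cite{cunhalucena} also imposes $y_{ie}\le x_e$ for all $i\in V$ and $e\in\delta(i)$.

\subsection{Formulations $\F_x^+$ and $\F_x^{++}$}

Call a nonempty set $S\subseteq\delta(i)$ \emph{closed} if $v(S\cup\{u\})>v(S)$ for every $u\in\delta(i)\setminus S$. The LACs are the inequalities
\begin{equation}
\label{eq:lac}
x(S)\le v(S),\qquad i\in V,\quad S\subseteq\delta(i)\text{ closed}.
\end{equation}
Formulation $\F_x^+$ is the set of points of $\FT$ that satisfy them. Formulation $\F_x^{++}$ adds the odd-cycle inequalities of the conflict graph, which has node set $E$ and whose edges are the non-admissible pairs \cite{cunha}. We only need the fact that these inequalities, like the LACs, are valid for $\I$.

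\section{The projection of $\F_{xy}^*$}
\label{sec:projection}

We first single out the LACs that matter. We then relate them to the cycles of a sparse digraph, and state the main results.

\subsection{Primitive LACs}

Call a set $S\subseteq\delta(i)$ of $p\ge1$ edges \emph{regular} if its edges have distinct directions and each of them covers the same number $k$ of edges of $S$. Each edge of $S$ then covers itself and the next $k-1$ edges of $S$ in anti-clockwise order, and $v(S)=k$.

Call $S$ \emph{primitive} if it is regular and closed and $\gcd(|S|,v(S))=1$. The corresponding inequality \eqref{eq:lac} is a \emph{primitive LAC}.

\begin{proposition}
\label{prop:regular}
If $S$ is regular, then $v(S)=\lfloor\rho|S|\rfloor+1$. If also $v(S)\ge2$, then $S$ is closed. Every set with $v(S)=1$ is contained in a primitive set $S'$ with $v(S')=1$.
\end{proposition}
\begin{proof}
Let $S$ be regular, $p=|S|$ and $k=v(S)$. Advancing $k-1$ places anti-clockwise in $S$ sweeps an angle of at most $\alpha$. Advancing $k$ places sweeps more than $\alpha$. Summing over the $p$ starting edges gives $2\pi(k-1)\le p\alpha<2\pi k$, which is the first claim.

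Let $k\ge2$ and $u\in\delta(i)\setminus S$. The direction of $u$ lies weakly between some $e\in S$ and the next edge of $S$. Since $e$ covers that next edge, it covers $u$. Thus $v(S\cup\{u\})\ge k+1$.

If $v(S)=1$, take an inclusionwise maximal $S'\supseteq S$ with $v(S')=1$. It is closed. No edge of $S'$ covers another, so $S'$ is regular and hence primitive.
\end{proof}

For example, let $S$ consist of five edges with equally spaced directions. For $\alpha=\pi/2$ it gives the primitive LAC $x(S)\le2$. For $\alpha=4\pi/5$ it gives the primitive LAC $x(S)\le3$, although every pair of edges of $S$ is then admissible.

\subsection{An auxiliary digraph}
\label{sec:digraph}

Fix $i\in V$. List $\delta(i)$ as $e_0,\dots,e_{d-1}$, with directions $0\le\theta_0\le\dots\le\theta_{d-1}<2\pi$. Extend the lists to all integers by $e_{j+d}=e_j$ and $\theta_{j+d}=\theta_j+2\pi$. Define
\[
g(j):=\min\{\ell\in\mathbb{Z}:\theta_\ell>\theta_j+\alpha\}.
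\]
The function $g$ is nondecreasing, $j<g(j)\le j+d$, and $g(j+d)=g(j)+d$.

The digraph $D_i$ has nodes $0,\dots,d-1$. Two arcs leave each node $j$:
\begin{itemize}
\item a \emph{step} to $(j+1)\bmod d$, with label $\omega=\lfloor(j+1)/d\rfloor$;
\item a \emph{jump} to $g(j)\bmod d$, with label $\omega=\lfloor g(j)/d\rfloor$.
\end{itemize}
Loops and parallel arcs are allowed, and all labels are $0$ or $1$. A walk in $D_i$ lifts to a walk on $\mathbb{Z}$ with moves $j\mapsto j+1$ and $j\mapsto g(j)$. The lift of a closed walk $Z$ advances by $d\,\omega(Z)$, where $\omega(Z)$ is the sum of its labels.

By a cycle we mean a simple directed cycle. For a cycle $Z$, let $S(Z)$ be the set of edges $e_j$ such that $Z$ uses the jump at $j$. Exactly one cycle has no jump, and its labels sum to $1$.

\begin{proposition}
\label{prop:cycle}
Let $Z$ be a cycle of $D_i$ with $S=S(Z)\ne\emptyset$. Then $S$ is regular, $v(S)=\omega(Z)$ and $\gcd(|S|,v(S))=1$.
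\end{proposition}
\begin{proof}
Let $p=|S|$. Enumerate $J=\{j\in\mathbb{Z}:e_j\in S\}$ increasingly as $(s_a)_{a\in\mathbb{Z}}$, so that $s_{a+p}=s_a+d$. The lift of $Z$ leaves a node by a jump exactly when that node is in $J$. After jumping from $s\in J$, it therefore makes its next jump from
\[
\sigma(s):=\min\{s'\in J:s'\ge g(s)\}.
\]
The map $\sigma$ is nondecreasing and commutes with translation by $d$. Because $Z$ is a cycle, $\sigma$ permutes the $p$ residues of $J$ modulo $d$ in a single orbit. So $\sigma$ is an increasing bijection of $J$. It follows that $\sigma(s_a)=s_{a+k}$ for some $k$ and all $a$. We have $1\le k\le p$ because $s<g(s)\le s+d$, and $\gcd(p,k)=1$ because there is a single orbit.

One traversal of $Z$ leads from $s_0$ to $\sigma^p(s_0)=s_{pk}=s_0+kd$. Hence $\omega(Z)=k$.

Two indices of $J$ with the same $\theta$ would have the same image under $\sigma$. So $\theta$ is strictly increasing on $J$, and the edges of $S$ have distinct directions. The edges of $S$ covered by $e_{s_a}$ are then the $e_s$ with $s\in J$ and $s_a\le s<g(s_a)$. These are the $k$ edges $e_{s_a},\dots,e_{s_{a+k-1}}$.
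\end{proof}

\begin{proposition}
\label{prop:flow}
For every $c\in\mathbb{Z}_+^{\delta(i)}$, there is a nonnegative integer circulation $\varphi^c$ in $D_i$ that sends $c_{e_j}$ units along the jump at each $j$ and satisfies $\sum_a\omega(a)\varphi^c(a)=v(c)$.
\end{proposition}
\begin{proof}
Write $c_j=c_{e_j}$ for $j\in\mathbb{Z}$. For $t\in\mathbb{Z}$, let
\[
W_t:=\{j:j\le t<g(j)\}=\{j\le t:\theta_t-\theta_j\le\alpha\}\subseteq\{t-d+1,\dots,t\}.
\]
The edges indexed by $W_t$ are distinct and form an admissible set, so $c(W_t)\le v(c)$. Send $c_t$ units along the jump at $t$ and $v(c)-c(W_t)$ units along the step at $t$.

The set $W_t$ arises from $W_{t-1}$ by deleting all $j$ with $g(j)=t$ and inserting $t$. Therefore
\[
\bigl(v(c)-c(W_{t-1})\bigr)+\sum_{j\in\mathbb{Z}:\,g(j)=t}c_j=\bigl(v(c)-c(W_t)\bigr)+c_t,
\]
which is flow conservation at $t$. The arcs with label $1$ are the step at $d-1$ and the jumps at the nodes of $W_{d-1}$. Together they carry $v(c)$ units.
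\end{proof}

\subsection{Exact description and facets}

The next theorem answers the question left open in \cite{cunha}. It is proved in \ref{app:main}, together with Theorem~\ref{thm:local}.

\begin{theorem}
\label{thm:main}
For every point set and every angle,
\[
\Proj(\F_{xy})=\Proj(\F_{xy}^*)=\F_x^+,
\]
and so $w(\F_{xy})=w(\F_{xy}^*)=w(\F_x^+)$. This common polytope is the set of $x\in\FT$ such that
\begin{equation}
\label{eq:prim}
x(S)\le\left\lfloor\frac{\alpha|S|}{2\pi}\right\rfloor+1\qquad\text{for all } i\in V\text{ and all primitive }S\subseteq\delta(i).
\end{equation}
\end{theorem}

Since the polytopes coincide, the bounds also agree for arbitrary edge weights, and after any cuts or branching decisions on $x$ are imposed on both sides.

The projection cuts of \cite{cunha} are the inequalities $\sum_{e\in\delta(i)}c_ex_e\le\tau$ with $c\ge0$ and $\tau\ge v(c)$. Theorem~\ref{thm:main} rests on the following decomposition of these cuts.

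\begin{theorem}
\label{thm:local}
Let $i\in V$.
\begin{enumerate}
\item[(a)] For every $c\in\mathbb{Z}_+^{\delta(i)}$ there are primitive sets $S_1,\dots,S_r\subseteq\delta(i)$, not necessarily distinct, with
\[
\sum_{h=1}^r\chi^{S_h}\ge c\qquad\text{and}\qquad\sum_{h=1}^r v(S_h)=v(c).
\]
\item[(b)] The primitive LACs at $i$, together with nonnegativity, describe $P_i$ and form a totally dual integral system.
\item[(c)] A LAC at $i$ defines a facet of $P_i$ if and only if it is primitive.
\end{enumerate}
\end{theorem}

Inclusion \eqref{eq:old} says that the projection satisfies one family of inequalities, each supported on a star. In fact, the LACs imply every inequality for $\I$ whose support is a forest.

\begin{corollary}
\label{cor:forest}
If an inequality is valid for $\I$ and its support $F\subseteq E$ is a forest, then it is valid for $\F_x^+=\Proj(\F_{xy}^*)$.
\end{corollary}
\begin{proof}
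Let $x\in\F_x^+$. By Theorem~\ref{thm:local}(b), each vertex $i$ has a probability distribution $\mu_i$ on admissible sets under which every $e\in\delta(i)$ appears with probability $x_e$. Root each component of $(V,F)$, and draw $A_i$ from $\mu_i$ at each root $i$. For a child $j$ of a vertex $i$, draw $A_j$ from $\mu_j$ conditioned on agreeing with $A_i$ about the edge $\{i,j\}$. Both distributions give this edge the same probability, so by induction $A_j$ has distribution $\mu_j$.

The edges of $F$ chosen by both endpoints form a random element of $\I$. Its mean agrees with $x$ on $F$, so $x$ satisfies the inequality.
\end{proof}

A facet of $P_i$ might become redundant in the presence of the SECs and of the LACs at other vertices. The next result, proved in \ref{app:facets}, rules this out for large $n$. Sets with one edge are left aside, since $x_e\le1$ is already a SEC.

\begin{theorem}
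\label{thm:facets}
Suppose that $n-1>8q/(1-\rho)$. On every set of $n$ points, every primitive LAC with at least two edges defines a facet of $\Proj(\F_{xy}^*)$. No other primitive LAC, SEC or nonnegativity constraint defines the same facet. For each fixed $\alpha$, there are point sets with at least $3^{(1/3-o(1))n}$ such facets, each involving $(1/3-o(1))n$ edges.
\end{theorem}

Thus no bound on $|S|$ that depends only on $\alpha$ can be imposed in \eqref{eq:lac}. This contrasts with $\F_x$, where sets of two and three edges suffice when $\alpha<\pi$ \cite{cunhalucena}.

\section{Improved separation algorithms}
\label{sec:separation}

Running times below count arithmetic operations and comparisons of angles. For the near-linear bound we use a result of Chambers, Erickson and Nayyeri \cite{chambers}. Given a digraph of size $N$ with real arc costs, embedded on an orientable surface of fixed genus, their algorithm finds either a shortest path tree from a given source or a negative cycle in $O(N\log^2N)$ time. The other statements do not depend on this result.

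\begin{theorem}
\label{thm:sep}
Given $i\in V$ and $z\in\mathbb{R}_+^{\delta(i)}$, one negative cycle computation in $D_i$ either finds a primitive LAC violated by $z$ or certifies that $z$ satisfies all LACs at $i$. This takes $O(n^2)$ time with the Bellman--Ford algorithm and $O(n\log^2n)$ time with the algorithm of \cite{chambers}. If a LAC at $i$ is violated, a most violated one is obtained from one minimum cost circulation in $D_i$.
\end{theorem}
\begin{proof}
The digraph has $2d$ arcs and is built in $O(d\log d)$ time. Give each step the cost $\omega$, and give the jump at $j$ the cost $\omega-z_{e_j}$. The cycle without jumps costs $1$. By Proposition~\ref{prop:cycle}, any other cycle $Z$ costs $v(S(Z))-z(S(Z))$.

If $z(S)>v(S)$ for some $S$, the circulation $\varphi^{\chi^S}$ of Proposition~\ref{prop:flow} has cost $v(S)-z(S)<0$. Hence $D_i$ has a negative cycle. Conversely, a negative cycle gives a regular set $S$ with $\gcd(|S|,v(S))=1$ and $z(S)>v(S)$. If $v(S)\ge2$, this set is primitive by Proposition~\ref{prop:regular}.

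If $v(S)=1$, scan the other edges in anti-clockwise order. Insert an edge whenever the angular gaps to its current predecessor and successor in $S$ both exceed $\alpha$. This is exactly the condition for keeping $v(S)=1$, and a rejected edge cannot become insertable later. In $O(d)$ time we obtain a primitive set, and its LAC is still violated.

To apply \cite{chambers}, we embed $D_i$ on the torus. In the strip $\mathbb{R}\times[0,1]$, draw the steps along the bottom line, and draw the jump at $j$ as the segment from $(j,0)$ to $(g(j),1)$. Since $g$ is nondecreasing, these segments can meet only at their upper ends. Identifying $(t,1)$ with $(t,0)$, and $(t,h)$ with $(t+d,h)$, gives the embedding. Loops and parallel arcs can be removed by subdivision. The steps make $D_i$ strongly connected, so any node can serve as the source.

For the last statement, give each jump capacity $1$ and compute an integer circulation of minimum cost $\gamma$. The minimum exists because the cycle without jumps has positive cost. By Proposition~\ref{prop:flow}, $\gamma\le v(S)-z(S)$ for every $S\subseteq\delta(i)$. Decompose the optimal circulation into cycles $Z_h$. The sets $S(Z_h)$ are disjoint and $v$ is subadditive, so their union $S^*$ satisfies $v(S^*)-z(S^*)\le\gamma$. Hence $S^*$ maximizes $z(S)-v(S)$. Enlarging it to a closed set with the same value of $v$ does not decrease the violation.
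\end{proof}

A round of exact separation over all vertices thus takes $O(m\log^2n)$ time.

\section{Worst-case quality of the LPR bounds}
\label{sec:gap}

We now ask how far the common bound can be from $w^*$. Biniaz, Daliri and Moradpour \cite{biniaz} construct a $\frac{\pi}{2}$-ST that weighs at most ten times a minimum spanning tree. Hence $w^*\le10\,w(\FT)\le10\,w(\F_x^+)$ for all $\alpha\ge\pi/2$.

For smaller angles we use a short segment of points together with one distant point. Such point sets are known to make $w^*$ much larger than the weight of a minimum spanning tree; we believe that observation goes back to \cite{aschner}. What we add is that no inequality valid for $\I$ repairs the bound.

\begin{theorem}
\label{thm:gap}
Let $\pi/3\le\alpha<\pi/2$ and $n\ge10$. Let $\F$ be any of $\F_x^+$, $\F_x^{++}$ and $\FT\cap\conv(\I)$. The supremum of $w^*/w(\F)$ over all sets of $n$ points is $n-1$.
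\end{theorem}
\begin{proof}
In all three cases, $\FT\cap\conv(\I)\subseteq\F\subseteq\FT$. Let $\Delta$ be the diameter of $V$. An $\alpha$-ST exists \cite{carmi}, so $w^*\le(n-1)\Delta$. Every spanning tree weighs at least $\Delta$, so $w(\F)\ge\Delta$. This proves the upper bound.

For the lower bound, take $\varepsilon>0$ with $\arctan\varepsilon<\pi/2-\alpha$. Let $V$ consist of $o=(0,1)$ and $d$ points of $[0,\varepsilon]\times\{0\}$. At a point of the segment, the edge to $o$ makes an angle greater than $\alpha$ with every horizontal edge. Hence every neighbor of $o$ in an $\alpha$-ST is a leaf. The only $\alpha$-ST is therefore the star $\delta(o)$, and $w^*\ge d$.

Let $\bar x$ be the mean incidence vector of a uniformly random Hamiltonian path starting at $o$. Then $\bar x\in\FT$. It has value $1/d$ on the edges of $\delta(o)$ and $2/d$ on the horizontal edges. Its weight is at most $\sqrt{1+\varepsilon^2}+(d-1)\varepsilon$.

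To see that $\bar x\in\conv(\I)$, draw a random element of $\I$ as follows. With probability $1/d$, take $\delta(o)$. Otherwise, let each point of the segment face left or right, uniformly and independently, and take the edges whose endpoints face each other. An edge of $\delta(o)$ appears with probability $1/d$. A horizontal edge appears with probability $(1-1/d)/4$, which is at least $2/d$ because $d\ge9$. Since $\conv(\I)$ is down-closed, it contains $\bar x$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

Inequalities that combine angles with connectivity do close the gap on these instances. Let $H$ be the graph with node set $E$ in which two edges are adjacent if they share an endpoint and form an admissible pair there. Let $s\ne t$ be vertices, and let $K\subseteq E$ meet every path of $H$ from $\delta(s)$ to $\delta(t)$, including paths with one node. The $s$--$t$ path of an $\alpha$-ST gives such a path of $H$. Hence
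\begin{equation}
\label{eq:cut}
x(K)\ge1
\end{equation}
is valid for $\alpha$-MSTP. These inequalities are separated in polynomial time by minimum weight node cuts in $H$.

In the instances above, $\delta(o)$ is a component of $H$. Taking $s=o$ and $K=\{\{o,t\}\}$ gives $x_{ot}\ge1$ for every $t\ne o$, and the relaxation becomes exact. So \eqref{eq:cut} can raise $w(\F_x^{++})$ by a factor arbitrarily close to $n-1$, the largest factor possible.

\section{Conclusions}
\label{sec:conclusions}

The formulations $\F_{xy}$, $\F_{xy}^*$ and $\F_x^+$ define the same relaxation in the space of edge variables. For large $n$, its facets other than those coming from the spanning tree polytope are exactly the primitive LACs with at least two edges. These can be separated in near-linear time, so the choice among the three formulations is purely computational.

We have not tested the separation algorithms or inequalities \eqref{eq:cut} in a Branch-and-cut code. We also leave open when a primitive LAC defines a facet of the convex hull of the $\alpha$-STs, and whether some relaxation solvable in polynomial time has a bounded gap for $\pi/3\le\alpha<\pi/2$. By Theorem~\ref{thm:gap}, inequalities from the conflict hypergraph of $\I$, a direction proposed in \cite{cunha}, cannot achieve this on their own.

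\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:local}}
\label{app:main}

We start with two auxiliary results. We write $x^i$ for the restriction of $x$ to $\delta(i)$.

\begin{lemma}
\label{lem:nonempty}
Let $\mathcal{A}$ be a family of subsets of $\delta(i)$ that is closed under taking subsets. If $z\in\conv\{\chi^A:A\in\mathcal{A}\}$ and $z(\delta(i))\ge1$, then $z$ is a convex combination of incidence vectors of nonempty members of $\mathcal{A}$.
\end{lemma}
\begin{proof}
Choose a convex combination $z=\sum_A\lambda_A\chi^A$ with $\lambda_\emptyset$ minimum, and suppose that $\lambda_\emptyset>0$. Since $\sum_A\lambda_A|A|\ge1$, some $A$ with $|A|\ge2$ has $\lambda_A>0$. For $e\in A$, the identity $\chi^\emptyset+\chi^A=\chi^{\{e\}}+\chi^{A\setminus\{e\}}$ lets us decrease $\lambda_\emptyset$, a contradiction.
\end{proof}

The first equality in the next lemma is Proposition~3 of \cite{cunha}. It also follows from the argument below.

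\begin{lemma}
\label{lem:proj}
$\Proj(\F_{xy})=\Proj(\F_{xy}^*)=\{x\in\FT:x^i\in P_i\text{ for all }i\in V\}$.
\end{lemma}
\begin{proof}
The first set is contained in the second, because $\F_{xy}\subseteq\F_{xy}^*$. If $(x,y)\in\F_{xy}^*$, then \eqref{eq:allow} gives $0\le x^i\le\sum_e y_{ie}\chi^{C_i(e)}$. The right-hand side lies in $P_i$ by \eqref{eq:assign}, and $P_i$ is down-closed. So the second set is contained in the third.

Now let $x$ belong to the third set, and fix $i$. As $x(\delta(i))\ge1$, Lemma~\ref{lem:nonempty} gives a convex combination $x^i=\sum_A\lambda_A\chi^A$ over nonempty admissible sets. For each $A$ choose $e(A)\in A$ with $A\subseteq C_i(e(A))$, and put
\[
y_{ie}:=\sum_{A:\,e(A)=e}\lambda_A.
\]
Then \eqref{eq:assign} holds. Constraint \eqref{eq:allow} follows from $A\subseteq C_i(e(A))$, and $y_{ie}\le x_e$ follows from $e(A)\in A$. Doing this for every $i$ yields $(x,y)\in\F_{xy}$.
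\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
(a) Decompose the circulation $\varphi^c$ of Proposition~\ref{prop:flow} into cycles carrying one unit each. Discard those without jumps, and call the others $Z_1,\dots,Z_r$. The flows on the jumps give $\sum_h\chi^{S(Z_h)}=c$. By Proposition~\ref{prop:cycle},
\[
\sum_h v(S(Z_h))=\sum_h\omega(Z_h)\le v(c).
\]
By Propositions~\ref{prop:regular} and~\ref{prop:cycle}, each $S(Z_h)$ is contained in a primitive set $S_h$ with the same value of $v$. Thus $\sum_h\chi^{S_h}\ge c$ and $\sum_hv(S_h)\le v(c)$. Equality holds because every admissible set $A$ satisfies $c(A)\le\sum_h|A\cap S_h|\le\sum_hv(S_h)$.

(b) Let $Q_i$ be the polyhedron defined by nonnegativity and the primitive LACs at $i$. By the definition of $v$, we have $P_i\subseteq Q_i$. Take $c\in\mathbb{Z}^{\delta(i)}$ and apply (a) to its positive part $c^+$. For every $z\in Q_i$,
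\[
c^{\top}z\le(c^+)^{\top}z\le\sum_h z(S_h)\le\sum_hv(S_h)=v(c^+)=\max_{z'\in P_i}c^{\top}z'.
\]
The last equality holds because subsets of admissible sets are admissible. Hence $Q_i$ satisfies every inequality with integer coefficients that is valid for the rational polytope $P_i$, and $Q_i=P_i$. The multiplicities of the sets $S_h$ form an integer optimal solution of the dual of $\max\{c^{\top}z:z\in Q_i\}$. This is total dual integrality.

(c) Since $P_i$ is full-dimensional, (b) shows that a facet-defining LAC is a positive multiple of a primitive one. It is therefore primitive itself.

Conversely, let $S$ be primitive, with $p=|S|$ and $k=v(S)$. The $p$ vectors $\chi^{C_i(e)\cap S}$, $e\in S$, lie in $P_i$ and satisfy $z(S)=k$. We claim that they span $\mathbb{R}^S$. Index $S$ anti-clockwise by $\mathbb{Z}_p$, and let $b\in\mathbb{R}^S$ be orthogonal to all of them. Then $b_a+\dots+b_{a+k-1}=0$ for all $a$. Subtracting consecutive equations gives $b_{a+k}=b_a$. As $\gcd(p,k)=1$, the vector $b$ is constant, and hence zero.

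Since $S$ is closed, for each $u\in\delta(i)\setminus S$ there is an admissible set that consists of $u$ and $k$ edges of $S$. Its incidence vector also satisfies $z(S)=k$, and among the vectors chosen it is the only one that is nonzero at $u$. We have thus found $d$ linearly independent points of $P_i$ with $z(S)=k$. So the LAC defines a facet.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x\in\FT$. If $x^i\in P_i$ for every $i$, then $x$ satisfies all LACs, by the definition of $v$. If $x$ satisfies all LACs, it satisfies the primitive ones, which are the inequalities \eqref{eq:prim} by Proposition~\ref{prop:regular}. If $x$ satisfies the primitive LACs, then $x^i\in P_i$ for every $i$, by Theorem~\ref{thm:local}(b). The three conditions are therefore equivalent, and Lemma~\ref{lem:proj} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:facets}}
\label{app:facets}

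We need to extend a vector on one star to a point of $\FT$ that is small elsewhere.

\begin{lemma}
\label{lem:extend}
If $z\in[0,1]^{\delta(i)}$ and $z(\delta(i))\ge1$, there is an $x\in\FT$ with $x^i=z$ and $x_e\le4/d$ for all $e\notin\delta(i)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nonempty}, applied to the family of all subsets, and by convexity, we may assume that $z=\chi^A$ with $A\ne\emptyset$. Let $N$ be the set of endpoints of $A$ other than $i$, and let $B=V\setminus(N\cup\{i\})$. We extend $A$ to a random spanning tree.

If $|N|\ge d/2$, join each vertex of $B$ to a uniformly random vertex of $N$. Each edge outside $\delta(i)$ then has probability at most $2/d$.

Otherwise $|B|>d/2$. Take a uniformly random Hamiltonian path on $B$, and join its first vertex to a fixed vertex of $N$. Each edge outside $\delta(i)$ then has probability at most $2/|B|<4/d$.

In both cases, let $x$ be the mean incidence vector of the tree.
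\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:facets}]
By Theorem~\ref{thm:main}, the projection is described by the equation $x(E)=n-1$, nonnegativity, the SECs and the primitive LACs. The point $x^\circ$ with all coordinates equal to $2/n$ satisfies the equation, and it satisfies all these inequalities strictly. Indeed, $x^\circ(E(U))=|U|(|U|-1)/n<|U|-1$ for $2\le|U|\le n-1$. Also, \eqref{eq:q} gives $x^\circ(T)\le(2q/n)\,v(T)<v(T)$ for every nonempty $T\subseteq\delta(j)$ and every $j\in V$.

Fix a primitive set $S\subseteq\delta(i)$ with $p=|S|\ge2$ and $k=v(S)$. We construct a point $\hat x\in\FT$ that violates the LAC of $S$ and no other primitive LAC.

Coprimality gives $k\le p-1$, and Proposition~\ref{prop:regular} gives $k\le\rho p+1$. Adding these bounds and using $d>8q/(1-\rho)$, we get
\[
\frac kp\le\frac{1+\rho}{2}<1-\frac{4q}{d}.
\]
The point $(k/p)\chi^S$ is the average of the vectors $\chi^{C_i(e)\cap S}$, $e\in S$. It therefore lies on the facet of $P_i$ defined by $S$. Close to it there is a point $z'$ in the relative interior of that facet whose coordinates are all below $1-4q/d$. Distinct primitive sets define distinct facets of $P_i$, so $z'$ satisfies the other primitive LACs at $i$ strictly.

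For small $\eta>0$, the vector $z=(1+\eta)z'$ still satisfies those LACs and the bound on the coordinates, while $z(S)>k\ge1$. Extend $z$ to $\hat x\in\FT$ by Lemma~\ref{lem:extend}. For $j\ne i$ and nonempty $T\subseteq\delta(j)$, inequality \eqref{eq:q} gives
\[
\hat x(T)\le\hat x_{ij}+\frac4d|T|<\Bigl(1-\frac{4q}{d}\Bigr)+\frac{4q}{d}\,v(T)\le v(T).
\]
So $\hat x$ has the required property.

The open segment from $x^\circ$ to $\hat x$ crosses the hyperplane $x(S)=k$. At the crossing point, every other inequality of the description is strict. Hence the LAC of $S$ defines a facet, and no other inequality of the description defines the same one.

For the count, let $p$ be the largest prime not exceeding $d/3$. By the prime number theorem, $p=(1/3-o(1))n$. Draw $p$ equally spaced rays from $i$, and place the other $d$ points on them, at least three on each ray. A set $S$ with exactly one edge on each ray is regular, with $v(S)=\lfloor\rho p\rfloor+1$. For large $n$ we have $2\le v(S)<p$. So $S$ is closed by Proposition~\ref{prop:regular}, and it is primitive because $p$ is prime. There are at least $3^p$ such sets.
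\end{proof}

\end{document}
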